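# Approximating max–min point-to-point connectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected graph with nonnegative edge weights, the max–min connector problem asks for equally many sources and destinations whose cheapest point-to-point connector is as heavy as possible. We improve the known approximation ratio from 1/3 to 1/2. Under the Small Set Expansion Hypothesis, any larger constant is NP-hard to achieve, even with unit weights. The algorithm uses the minimum spanning tree as its upper bound. On a subgraph-closed class of graphs, we show that this bound is asymptotically exact for all weights if and only if the class has sublinear treewidth. This yields an approximation scheme on every proper minor-closed class.

*Keywords:* Point-to-point connection; Max–min optimization; T-joins; Separators

## 1. Introduction

Point-to-point connection is a signed analogue of the T-join problem. Given disjoint vertex sets $S$ (sources) and $D$ (destinations) of equal size, a *connector* is a spanning subgraph each of whose components has as many sources as destinations. Finding a connector of minimum weight is NP-hard [10], and a 2-approximation is known [6].

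This paper concerns the *max–min connector* problem of Iwata and Ravi [8]. The input is a connected graph $G=(V,E)$ on $n\ge2$ vertices with nonnegative edge weights $w$. The goal is to choose $S$ and $D$ so that the lightest connector is as heavy as possible. Iwata and Ravi derived a $\frac13$-approximation from their $\frac23$-approximation for max–min weighted T-joins. We ask what the best possible ratio is, and which property of a graph makes the problem difficult.

We encode a choice by a *charge* $b:V\to\{-1,0,1\}$ that is $1$ on $S$ and $-1$ on $D$. We write $b(U)=\sum_{v\in U}b(v)$ and call $b$ *balanced* if $b(V)=0$. The minimum weight of a connector is $\operatorname{conn}(b)$, and its maximum over balanced charges is $\nu(G)$. The weight of a minimum spanning tree is $W$.

*Our results.* We give a $\frac12$-approximation algorithm that needs only a minimum spanning tree. The ratio is optimal under the Small Set Expansion Hypothesis (SSEH) [14], even for unit weights.

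We then show that a single bisecting separator of size $o(n)$ implies $\nu(G)\ge(1-o(1))W$ for every choice of weights. Conversely, a subgraph-closed class satisfies this inequality for all weights only if it has sublinear treewidth. The first statement gives a polynomial-time approximation scheme for planar graphs and for every other proper minor-closed class.

Finally, when a vertex may hold up to $q$ sources, we obtain the ratio $q/(q+1)$. For fixed $q$, this too is optimal under SSEH.

*Related work.* Frank [5] solved the max–min T-join problem for unit weights. For general weights, Ahadi, Alimi, Alipour and Tayefeh [1] recently proved that the ratio $\frac23$ of [8] is optimal under the Unique Games Conjecture. We know of no earlier improvement on $\frac13$ for max–min connectors, and of no earlier hardness of approximation result for them.

Choosing a prescribed number of terminals to maximize a minimum tree, tour or matching is studied in [1,7,12]. The level-by-level comparison with a minimum spanning tree in Section 2.1 is classical, and Mahabadi and Narayanan [12] apply it to matchings. Our inapproximability proofs start from a theorem of Manurangsi [13], and they pass from hypergraphs to graphs in the way he does for bicliques.

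### 1.1. Exact solution on trees

**Proposition 1.1.** *Every tree has a balanced charge whose only connector is the whole tree.*

**Proof.** We claim that on a rooted tree with $m$ vertices, every total charge in $[-m,m]$ can be attained with the subtree of each non-root vertex having nonzero charge. By induction, a child subtree with $m_i$ vertices can take any nonzero total in $[-m_i,m_i]$. The possible sums over the children therefore run from $-(m-1)$ to $m-1$ in steps of at most two. The charge of the root supplies the missing values. When the total is zero, each edge separates a set of nonzero charge and so lies in every connector. □

### 1.2. NP-hardness for unit weights

A *bisection* of an $n$-vertex graph $H$ is a pair $(A,B)$ of disjoint vertex sets, each of size at most $n/2$, with no edge between them. The remaining vertices form its *separator*. Let $s(H)$ be the least size of such a separator. Let $H^+$ be obtained by adding an apex adjacent to all vertices of $H$, and give every edge of $H^+$ weight one.

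**Proposition 1.2.** *If $H$ has an even number $n$ of vertices, then $\nu(H^+)=n-s(H)$. From any balanced charge $b$ on $H^+$, one can find in polynomial time a bisection of $H$ with $|A|+|B|\ge\operatorname{conn}(b)$.*

**Proof.** Extend a bisection $(A,B)$ to a partition of $V(H)$ into halves $S\supseteq A$ and $D\supseteq B$. A component of a connector that avoids the apex meets both $S$ and $D$, so it meets the separator. The connector thus has at most $1+n-|A|-|B|$ components, and hence at least $|A|+|B|$ edges.

Conversely, let $S'$ and $D'$ be the sources and destinations of $b$ in $H$. Take a maximum matching $M$ between them, and join their unmatched vertices to the apex. This is a connector of weight $|S'|+|D'|-|M|$. By Kőnig's theorem, some set $X$ of $|M|$ vertices covers all edges between $S'$ and $D'$. Then $(S'\setminus X,D'\setminus X)$ is the required bisection. □

Computing $s(H)$ is NP-hard; see [4], or use the following standard reduction from $k$-clique. Let $F$ have $N$ vertices and $M$ edges, and put $h=k+\binom k2$. Pad $F$ with isolated vertices so that $N\ge2h$. Form $H$ from a clique on $V(F)$, one vertex for each edge of $F$ adjacent to its two ends, and $N+M-2h$ isolated vertices. A bisection must remove or detach at least $h$ vertices from the component of the clique. Hence $s(H)\le k$ exactly when $F$ has a $k$-clique.

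Unlike the max–min T-join problem, the max–min connector problem is therefore NP-hard already for unit weights.

## 2. The ½-approximation algorithm

### 2.1. A spanning tree upper bound

A spanning tree is a connector for every balanced charge, so $\nu(G)\le W$. We next measure how much a connector can save against this bound.

List the edges $e_1,\dots,e_{n-1}$ of a minimum spanning tree by weights $w_1\ge\dots\ge w_{n-1}$, and put $w_n=0$. Deleting $e_1,\dots,e_{k-1}$ from the tree gives a partition $\mathcal P_k$ of $V$ into $k$ *clusters*, which we call level $k$. With $\lambda_k=w_{k-1}-w_k\ge0$, we have
$$W=\sum_{k=2}^n\lambda_k(k-1).$$
The partitions are nested. We can therefore fix an ordering of $V$ in which every cluster of every level is an interval.

Given a connector $F$, shrink each cluster of $\mathcal P_k$ to a vertex. Call the components of the resulting graph the *blocks* at level $k$, and let $\beta_k$ be their number. A block is both a union of clusters and a union of components of $F$. In particular, it has charge zero.

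**Proposition 2.1.** *Every connector $F$ satisfies*
$$w(F)\ge W-\sum_{k=2}^n\lambda_k(\beta_k-1).$$

**Proof.** Suppose that the ends of an edge $e$ are first separated at level $j$. The tree path between them contains $e_{j-1}$, so $w(e)\ge w_{j-1}=\sum_{k\ge j}\lambda_k$. Thus $e$ can pay $\lambda_k$ to each level $k$ at which it joins different clusters. At least $k-\beta_k$ edges of $F$ do so at level $k$. Hence $w(F)\ge\sum_k\lambda_k(k-\beta_k)$. □

### 2.2. Choosing the sources and destinations

The algorithm takes the first $\lfloor n/2\rfloor$ vertices of the ordering as sources and the last $\lfloor n/2\rfloor$ as destinations.

**Theorem 2.2.** *The resulting charge satisfies $\operatorname{conn}(b)\ge W/2\ge\nu(G)/2$.*

**Proof.** An interval of charge zero is symmetric about the middle of the ordering. Each level therefore has at most one cluster of charge zero. So all blocks at level $k$, with at most one exception, contain two or more clusters. This gives $\beta_k-1\le(k-1)/2$, and Proposition 2.1 applies. □

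A complete graph of odd order with unit weights has $\nu(G)=W/2$, so the comparison with $W$ is tight.

### 2.3. Optimality of the ratio

For a hypergraph $(U,\mathcal E)$ and $Y\subseteq U$, let $\mathcal E(Y)$ be the set of hyperedges contained in $Y$. Hyperedges are nonempty and may be repeated.

**Proposition 2.3** (Manurangsi [13, Lemma 4])**.** *Assume SSEH. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases.*

- *Yes: $U$ has a partition into equal halves $Y_0,Y_1$ with $|\mathcal E(Y_0)|,|\mathcal E(Y_1)|\ge(\frac12-\varepsilon)|\mathcal E|$.*
- *No: every $Y$ with $|Y|\le|U|/2$ has $|\mathcal E(Y)|\le\varepsilon|\mathcal E|$.*

**Theorem 2.4.** *Assume SSEH and fix $\delta>0$. It is NP-hard to find a balanced charge with $\operatorname{conn}(b)\ge(\frac12+\delta)\nu(G)$, or to estimate $\nu(G)$ within this ratio, even for unit weights.*

**Proof.** Doubling all hyperedges makes $n=|\mathcal E|$ even. Let $H$ be the graph on $\mathcal E$ in which intersecting hyperedges are adjacent.

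In the Yes case, trim $\mathcal E(Y_0)$ and $\mathcal E(Y_1)$ to size at most $n/2$. They then form a bisection, so $\nu(H^+)\ge(1-2\varepsilon)n$.

In the No case, let $A$ and $B$ be disjoint sets with no edge between them. Their hyperedges cover disjoint subsets of $U$, one of which has size at most $|U|/2$. Hence
$$\min(|A|,|B|)\le\varepsilon n.\tag{1}$$
Every bisection thus has $|A|+|B|\le(\frac12+\varepsilon)n$.

Choose $\varepsilon$ with $(\frac12+\delta)(1-2\varepsilon)>\frac12+\varepsilon$. By Proposition 1.2, either an approximate value or an approximate charge distinguishes the two cases. □

## 3. When the spanning tree bound is asymptotically exact

Suppose that $G$ has a bisection with a separator of size $s$. Placing sources on one side and destinations on the other gives $\beta_k\le s$ at every level. This is useful only for $k\gg s$, whereas the weight may be concentrated on the coarse levels.

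We handle those levels arithmetically. Changing few vertices, we arrange that most clusters have a small positive charge modulo some number $p$. A set of such clusters can sum to zero only if it is large.

### 3.1. Correcting the coarse levels

Fix an integer $L\ge1$ and put
$$K=L2^L,\qquad R=K(L+1),\qquad P=R^K,\qquad Q=12LP.$$

**Proposition 3.1.** *Let $b_0$ be a balanced charge, and let $m\ge1$ be an integer with $Qm\le n$. One can construct a random balanced charge $b$, together with numbers $u_k$ for $2\le k\le m$, such that:*

1. *$b$ differs from $b_0$ on at most $9Pm$ vertices;*
2. *every connector for $b$ has $\beta_k-1\le u_k$;*
3. *$\mathbb E[u_k]\le6k/L$.*

*All outcomes of the construction can be listed in polynomial time.*

**Proof.** Choose $p\in\{R,R^2,\dots,R^K\}$ and $\theta,\tau\in\{1,\dots,L\}$ uniformly and independently. They are used as follows.

- A cluster is *small* if it has at most $p/K$ vertices, *large* if it has at least $(L+1)p$, and *medium* otherwise. By the choice of $R$, a given cluster is medium for at most one value of $p$.
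- The *reset levels* are $m$ and the numbers $2^i<m$ with $i\ge1$ and $i\equiv\theta\pmod L$.
- Cut the ordering into consecutive segments of $p$ vertices, ignoring a shorter final segment. The *windows* are the segments whose index is $\tau$ modulo $L$. Every large cluster contains a window.

*Construction.* Start from $b_0$, and give charge $1$ to every vertex in a small cluster of $\mathcal P_m$. Then process the reset levels in decreasing order. At each of them, and for each large cluster $C$ of that level, recharge one window in $C$ with zeros and ones so that $b(C)\equiv1\pmod p$.

The reset levels sum to at most $3m$, and at most $p$ vertices change per cluster. So at most $3pm$ vertices have changed, and the total charge $\Delta$ satisfies $|\Delta|\le6pm\le n/(2L)$.

If $\Delta>0$, at least $n/2$ vertices have nonnegative charge. Arrange them cyclically according to the ordering, choose a uniformly random *run* of $\Delta$ consecutive ones, and lower each of their charges by one. If $\Delta<0$, symmetrically raise a run of $|\Delta|$ vertices of nonpositive charge. The result is balanced and satisfies assertion 1.

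*Counting blocks.* Fix $k$ with $2\le k\le m$, and let $k'$ be the least reset level with $k'\ge k$. Then $k'\le2^Lk$, so $k'/K\le k/L$.

Consider the moment just after level $k'$ is processed. Each large cluster of $\mathcal P_{k'}$ has charge $1$ modulo $p$. Each small cluster $C$ of $\mathcal P_{k'}$ has charge $|C|$, because it is a union of small clusters of $\mathcal P_m$ and is disjoint from every large cluster processed so far. In both cases, the charge is congruent to an integer in $[1,p/K]$.

Call a cluster of $\mathcal P_k$ *spoiled* if it contains a medium cluster of $\mathcal P_{k'}$ or a vertex changed after that moment. A block with no spoiled cluster has charge zero, so it contains at least $K$ clusters of $\mathcal P_{k'}$. There are at most $k'/K\le k/L$ such blocks. The number of other blocks is at most the number of spoiled clusters, which arise in three ways.

(a) *Medium clusters.* Since $k'$ is independent of $p$, their expected number in $\mathcal P_{k'}$ is at most $k/L$.

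(b) *Windows recharged later.* Their number is at most the sum of the reset levels below $k$, which has expectation at most $2k/L$. A window meets one cluster of $\mathcal P_k$, plus one for each cluster boundary inside it. Each of the $k-1$ boundaries lies inside a window with probability at most $1/L$. These windows therefore spoil at most $3k/L$ clusters in expectation.

(c) *The final run.* It meets at most one cluster, plus one for each consecutive pair in the run whose members lie in different clusters. The cyclic order has at most $k$ such pairs. Each lies in the run with probability at most $2|\Delta|/n\le1/L$. The run therefore spoils at most $1+k/L$ clusters in expectation.

Let $u_k$ be $k/L-1$ plus the number of spoiled clusters. It does not depend on the connector, and it satisfies assertions 2 and 3. The construction has at most $KL^2n$ outcomes, and $K,L\le n$. □

### 3.2. Graphs with a small separator

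**Theorem 3.2.** *Suppose that we are given a bisection of $G$ whose separator has $s$ vertices, and an integer $L\ge1$ with $\log_2(n/s)\ge16^L$. For any nonnegative weights, we can find in deterministic polynomial time a balanced charge with*
$$\operatorname{conn}(b)\ge(1-13/L)\,W.$$

**Proof.** Since $G$ is connected, $s\ge1$. From $K\le4^L$ and $R\le8^L$ we get $\log_2Q^L\le4L^24^L\le16^L$. Hence $sQ^L\le n$.

Let $(A,B)$ be the bisection, and take a balanced charge $b_0$ that is $1$ on $A$ and $-1$ on $B$. Choose $i\in\{0,\dots,L-1\}$ uniformly, and apply Proposition 3.1 with $m=sQ^i$. We bound $\beta_k-1$ by a number $u_k$ at every level.

- For $k\le m$, use the number from Proposition 3.1. Given $i$, its expectation is at most $12(k-1)/L$.
- For $m<k\le Qm$, use $u_k=k-1$. A fixed $k$ lies in this range for at most one value of $i$.
- For $k>Qm$, note that each component of a connector contains a separator vertex or a changed vertex. Otherwise it would lie within $A$ or within $B$ and have nonzero charge. Hence $\beta_k\le s+9Pm\le k/L$, and we use $u_k=(k-1)/L$.

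It follows that $\mathbb E[u_k]\le13(k-1)/L$ for every $k$. List all outcomes and keep one that minimizes $\sum_k\lambda_ku_k$. This sum is at most $13W/L$, and Proposition 2.1 completes the proof. □

Thus the relative loss is $O(1/\log\log(n/s))$ as $n/s\to\infty$.

**Corollary 3.3.** *The max–min connector problem has a polynomial-time approximation scheme on every fixed proper minor-closed class.*

**Proof.** In such a class, one can find in polynomial time $O(\sqrt n)$ vertices whose removal leaves components of size at most $2n/3$ [2]. The recursion of Lipton and Tarjan [11] turns this into a bisection with $s=O(\sqrt n)$. Take $L=\lceil13/\varepsilon\rceil$. Either Theorem 3.2 gives the ratio $1-\varepsilon$, or $n$ is bounded by a constant and exhaustive search applies. □

### 3.3. Small separators are necessary

We write $\operatorname{tw}$ for treewidth.

**Theorem 3.4.** *For a class $\mathcal G$ of graphs closed under subgraphs, the following are equivalent.*

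1. *For every $\varepsilon>0$, every sufficiently large connected $G\in\mathcal G$ satisfies $\nu(G)\ge(1-\varepsilon)W$ for all nonnegative weights.*
2. *The $n$-vertex graphs in $\mathcal G$ have treewidth $o(n)$.*

**Proof.** Assume condition 2. Take a rooted tree decomposition of width $t=o(n)$, and put $g=\sqrt{(t+1)n}$. Repeatedly delete a lowest bag whose subtree holds more than $g$ remaining vertices, and set those vertices aside. This deletes at most $(t+1)n/g=g$ vertices and leaves components of size at most $g$.

Add these components to $A$ as long as $|A|\le n/2$. Put the first one that does not fit into the separator, and the rest into $B$. Then $s(G)\le2g=o(n)$, and Theorem 3.2 gives condition 1.

Now assume that condition 2 fails. For some $\alpha\in(0,\frac12)$, there are arbitrarily large $G\in\mathcal G$ with $\operatorname{tw}(G)\ge2\alpha|V(G)|$.

*An expanding subgraph.* Choose a nonempty induced subgraph $H$ of $G$ that maximizes $\operatorname{tw}(H)-\alpha|V(H)|$. Its order $n$ exceeds $\alpha|V(G)|$, so $n$ is arbitrarily large. Every proper induced subgraph of $H$ has smaller treewidth. The treewidth of a clique-sum is the maximum over its summands, so $H$ is connected and no clique separates it.

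Let $N(U)$ be the set of neighbors of $U$ outside $U$. For nonempty $U$ with $|U|\le n/2$, the choice of $H$ gives
$$\operatorname{tw}(H)\le|N(U)|+\max\{\operatorname{tw}(H[U]),\operatorname{tw}(H-U)\}\le|N(U)|+\operatorname{tw}(H)-\alpha|U|.$$
Hence
$$|N(U)|\ge\alpha|U|.\tag{2}$$

*Many small sets of charge zero.* Give $H$ unit weights, and let $b$ be any balanced charge. Fix a maximal matching between sources and destinations. A *piece* is an edge of this matching or a vertex of charge zero. The pieces are disjoint cliques of charge zero.

Let $Y$ be the union of the pieces. The set $U$ of unmatched sources has size $(n-|Y|)/2$, and $N(U)\subseteq Y$. By (2), $|Y|\ge\alpha n/3$. So there are at least $\alpha n/6$ pieces.

*Removing pieces while preserving connectivity.* Sample each piece independently with probability $\rho$. Call a connected set $U$ with $1\le|U|\le n/2$ *enclosed* if the sampled pieces cover $N(U)$. Discard every sampled piece that meets $N(U)$ for an enclosed $U$.

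To count the discarded pieces, consider the connected sets $U$ with $|U|\le n/2$ and $|N(U)|=j$. By (2), they have $|U|\le j/\alpha$. Such a set is determined by a starting vertex and at most $|U|+j$ binary decisions, each saying whether the next unexplored neighbor belongs to $U$. (This is the usual count behind the set-pair inequality [3].) So there are at most $nc^j$ of these sets, where $c=2^{1+1/\alpha}$.

For $n>4$, the set $N(U)$ cannot lie within one piece, since it would then be a separating clique. Thus $U$ is enclosed with probability at most $\rho^{\max(2,j/2)}$. The expected number of pieces kept is at least
$$n\Big(\frac{\alpha\rho}{6}-\sum_{j\ge1}jc^j\rho^{\max(2,j/2)}\Big).$$
The sum is $O(\rho^2)$ as $\rho\to0$. Some outcome therefore keeps at least $\delta n$ pieces, where $\delta>0$ depends only on $\alpha$.

Deleting the kept pieces leaves at most one component. Otherwise a smallest component would be enclosed, and a kept piece adjacent to it would have been discarded. The remaining vertices have total charge zero. A spanning tree on them, together with the kept pieces, is a connector with at least $\delta n$ components.

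As $b$ was arbitrary, $\nu(H)\le(1-\delta)n$. Since $W=n-1$, condition 1 fails. □

## 4. Extensions and open problems

### 4.1. Several sources at a vertex

Suppose that a vertex may hold either one destination or up to $q$ sources. Charges now lie in $\{-1,0,\dots,q\}$. The upper bound $W$ and Proposition 2.1 remain valid.

**Theorem 4.1.** *For each fixed integer $q\ge1$, this problem has a polynomial-time $\frac q{q+1}$-approximation algorithm. Under SSEH, any larger constant ratio is NP-hard to achieve, even for unit weights.*

**Proof.** Following the ordering, give each vertex $q+1$ consecutive slots on a circle. Choose a uniformly random run of $n$ consecutive slots. Let $b(v)$ be the number of slots of $v$ in the run, minus one. This charge is balanced.

A cluster with $c<n$ vertices has nonnegative charge only if the run contains at least $c$ of its slots. If the run meets these slots in two separate stretches, it contains only $n-(q+1)(n-c)<c$ of them. So the run must start between $n-c$ slots before the cluster's first slot and $qc$ slots after it. This allows at most $n+(q-1)c+1$ starting positions.

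Over the clusters of $\mathcal P_k$, these counts sum to $k(n+1)+(q-1)n\le(k+q)n$. The expected number of nonnegative clusters is thus at most $1+(k-1)/(q+1)$, and every block contains one. Try all runs and keep one that minimizes the $\lambda$-weighted number of nonnegative clusters. Proposition 2.1 gives $\operatorname{conn}(b)\ge qW/(q+1)$.

For hardness, take $H$ from Theorem 2.4, repeating hyperedges so that $n$ is large and divisible by $2(q+1)$. Let $H'$ be its $r$th strong power, in which distinct tuples are adjacent if they are equal or adjacent in every coordinate. Put $N=n^r$. The instance is $(H')^+$.

In the Yes case, the products of the two sides of the bisection give $2^r$ disjoint, mutually nonadjacent sets. Each has size between $(\frac12-\varepsilon)^rN$ and $2^{-r}N$. Give charge $q$ to $\lfloor2^r/(q+1)\rfloor$ of these sets and charge $-1$ to $\lfloor q2^r/(q+1)\rfloor$ others. Extend this to a balanced charge with values $q$ and $-1$ on $H'$. As in Proposition 1.2, every connector weighs at least $(2^r-1)(\frac12-\varepsilon)^rN$.

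In the No case, say that two sets *touch* if they intersect or are adjacent. We claim that any two sets of density above $r\varepsilon$ in $H'$ touch. For $r=1$, this is (1). For $r>1$, each set has more than $\varepsilon n$ first coordinates whose fibers have density above $(r-1)\varepsilon$. By (1), we can choose one such coordinate for each set so that the two are equal or adjacent. Their fibers touch by induction, which proves the claim.

Given any balanced charge, repeatedly remove from $H'$ a vertex of some charge $j\ge1$ together with $j$ adjacent destinations. These stars have total weight at most $qN/(q+1)$. Let $S'$ and $D'$ be the remaining vertices of positive and negative charge in $H'$, and put $t=\lfloor r\varepsilon N\rfloor+1$.

Each vertex of $S'$ has fewer than $q$ neighbors in $D'$, so the claim gives $|S'|<t$ or $|D'|<qt$. Balance gives $|D'|\le q(|S'|+1)$ and $|S'|\le|D'|+1$. Hence $|S'|+|D'|\le2qt+1$. Joining these vertices to the apex completes a connector of weight at most $qN/(q+1)+2qt+1$.

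This greedy connector is computable in polynomial time. With $r$ large and then $\varepsilon$ small, any constant ratio above $q/(q+1)$ would therefore distinguish the two cases. □

### 4.2. Euclidean instances

Fix $d\ge2$ and $\varepsilon>0$. Le and Than [9] show that every $k$-vertex subgraph of the greedy $(1+\varepsilon)$-spanner of a point set in $\mathbb R^d$ has a balanced separator of size $O(k^{1-1/d})$. By recursion, the spanner has a bisection with $s=o(n)$, so Theorem 3.2 applies to it.

Replacing edges by spanner paths turns any Euclidean connector into a connector of the spanner that is at most $1+\varepsilon$ times as heavy. Also, every spanning tree of the spanner weighs at least $W$. Since $\varepsilon$ is arbitrary, complete Euclidean graphs on $n$ points in a fixed dimension satisfy $\nu(G)=(1-o(1))W$.

### 4.3. Open questions

Can SSEH be removed from Theorem 2.4? By Proposition 1.2, it would suffice to prove the corresponding gap for vertex bisection.

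What is the true rate in Theorem 3.2? Even for planar graphs, we do not know whether $1-\nu(G)/W$ is bounded by a negative power of $n$.

## References

[1] A. Ahadi, M. Alimi, S. Alipour, S. Tayefeh, Remote matching: exact-cardinality approximation and tight UGC hardness, arXiv:2609.26671, 2026.

[2] N. Alon, P. Seymour, R. Thomas, A separator theorem for graphs with an excluded minor and its applications, in: STOC, 1990, pp. 293–299.

[3] B. Bollobás, On generalized graphs, Acta Math. Acad. Sci. Hungar. 16 (1965) 447–452.

[4] T.N. Bui, C. Jones, Finding good approximate vertex and edge partitions is NP-hard, Inform. Process. Lett. 42 (1992) 153–159.

[5] A. Frank, Conservative weightings and ear-decompositions of graphs, Combinatorica 13 (1993) 65–81.

[6] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995) 296–317.

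[7] M.M. Halldórsson, K. Iwano, N. Katoh, T. Tokuyama, Finding subsets maximizing minimum structures, SIAM J. Discrete Math. 12 (1999) 342–359.

[8] S. Iwata, R. Ravi, Approximating max–min weighted T-joins, Oper. Res. Lett. 41 (2013) 321–324.

[9] H. Le, C. Than, Greedy spanners in Euclidean spaces admit sublinear separators, in: SODA, 2022.

[10] C.-L. Li, S.T. McCormick, D. Simchi-Levi, The point-to-point delivery and connection problems: complexity and algorithms, Discrete Appl. Math. 36 (1992) 267–292.

[11] R.J. Lipton, R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177–189.

[12] S. Mahabadi, S. Narayanan, Improved diversity maximization algorithms for matching and pseudoforest, in: APPROX/RANDOM, 2023, pp. 25:1–25:22.

[13] P. Manurangsi, Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis, arXiv:1705.03581, 2017.

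[14] P. Raghavendra, D. Steurer, Graph expansion and the Unique Games Conjecture, in: STOC, 2010, pp. 755–764.
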